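# QM-BLO: The Optimal Complexity of Stochastic Bilevel Optimization with Inner Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization (BLO) is applied to very large models, so one wants guarantees that do not depend on the number of parameters $d$. For a smooth, strongly convex and unconstrained inner problem such guarantees exist: $\tilde\Theta(\epsilon^{-6})$ stochastic gradients are necessary and sufficient to reach an $\epsilon$-stationary point. We determine what happens when the inner problem also has convex constraints or a nonsmooth convex regularizer. In high dimension the complexity becomes $\tilde\Theta(d\,\epsilon^{-6})$, or $\tilde\Theta(d\,\epsilon^{-4})$ if noisy Hessian-vector products are available. The lower bounds hold for all randomized algorithms, already for the constraint $y\ge0$ or an $\ell_1$ penalty, and on instances whose bilevel objective is smooth. The upper bounds rest on recovering a Hessian in operator norm from $3d$ noisy probes. We also attain linear dependence on $d$ with a constant number of stored vectors. Finally, we show that a polynomial dependence on $d$ persists with Gaussian gradient noise and exact Hessian-vector products.

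## 1 Introduction

Hyperparameter optimization, meta-learning and adversarial training all minimize an outer loss evaluated at the solution of an inner problem. Differentiating through that solution is expensive. Likhosherstov et al. [1] showed that dropping the second derivatives can prevent convergence. They restored convergence by a rare random correction, and called the resulting method UFO-BLO.

The question behind their work is how cheaply a large stochastic bilevel problem can be solved with a guarantee. For a smooth, strongly convex and unconstrained inner problem the answer is now known. A number $\tilde O(\epsilon^{-6})$ of stochastic gradients suffices in every dimension [5, 6], and this rate is optimal [7, 8].

Many inner problems have nonnegative weights, bounded perturbations or a sparsity penalty. In ordinary strongly convex optimization these features cost no extra gradients, because a proximal step handles them. One may hope that the same holds in BLO. Kornowski et al. [9] asked for dimension-free rates under inequality constraints with exact gradients, and a dimension-free rate for stochastic gradients is stated in [10].

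We show that with stochastic gradients, inner constraints cost a full factor of $d$. Our contributions are the following.

- We give a quadratic-model method, QM-BLO, that handles every convex constraint or regularizer with $\tilde O(d\epsilon^{-6})$ stochastic gradients (Theorem 1). A multilevel form of the UFO-BLO correction needs $\tilde O(d\epsilon^{-8})$ gradients and proximal steps, and stores $O(1)$ vectors (Theorem 2).
- Every algorithm needs $\tilde\Omega(d\epsilon^{-6})$ stochastic gradients, even for the constraint $y\ge 0$. With noisy Hessian-vector products the matching bounds are $\tilde\Theta(d\epsilon^{-4})$ (Theorem 3, Corollary 1).
- Benign noise does not restore a dimension-free rate. With a quadratic inner loss, additive Gaussian noise and exact Hessian-vector products, some regularizer still forces $\Omega(d^{1/3})$ calls (Theorem 4).

## 2 Preliminaries

### 2.1 Bilevel optimization: problem statement

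Let $x\in\mathbb R^{d_x}$, $y\in\mathbb R^{d_y}$, $z=(x,y)$ and $d=d_x+d_y$. Given an outer loss $f$ and an inner loss $g$, we consider

$$\min_x F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y\ g(x,y)+h(y).$$

The function $h$ is closed, proper, convex and known to the algorithm. A constraint is encoded by its indicator function.

**Assumption 1 (Regularity).** For some $L\ge1$, the maps $f,\nabla f,\nabla g,\nabla^2g$ are $L$-Lipschitz and $g(x,\cdot)$ is $1/L$-strongly convex. Moreover, $\|y^*(0)\|\le L$ and $F(0)-\inf F\le L$.

It follows that $y^*$ is $L^2$-Lipschitz, so $F$ is Lipschitz. We treat $L$ as fixed. The letters $c,C$ denote positive constants depending only on $L$, and tildes hide powers of $\log(d/\epsilon)$. Matrix norms are operator norms unless marked $\|\cdot\|_F$.

### 2.2 Stochastic oracles

**Assumption 2 (Bounded variance).** A *gradient call* at $z$ returns unbiased estimates of $\nabla f(z)$ and $\nabla g(z)$, each with mean squared error at most $\sigma^2$. A *product call* at $(z,v)$, where $\|v\|=1$, returns an unbiased estimate of $\nabla^2g(z)v$ with mean squared error at most $\sigma^2$. Each answer is a function of the query and a fresh random seed.

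A first-order algorithm makes gradient calls only. Algorithms may be adaptive and randomized, and their complexity is the number of calls. We assume $\epsilon\le\sigma\le1$ throughout.

### 2.3 Stationarity

Since $F$ can be nonsmooth, we use Goldstein stationarity, as in [9, 10, 13]. Let $\partial_\delta F(x)$ be the convex hull of the Clarke subdifferentials $\partial F(x')$ over $\|x'-x\|\le\delta$. We call $x$ **$\epsilon$-stationary** if $\operatorname{dist}(0,\partial_\epsilon F(x))\le\epsilon$. If $\nabla F$ is $C_0$-Lipschitz, this implies $\|\nabla F(x)\|\le(1+C_0)\epsilon$.

## 3 Quadratic-model bilevel optimization (QM-BLO)

On a ball of radius $\delta$, a quadratic model of $g$ determines $F$ up to $O(\delta^2)$, whichever constraints are active. To use this fact we need the Hessian $H=\nabla^2g(\bar z)$ at a point $\bar z$ to accuracy $\delta$ in operator norm.

A *probe* $\Gamma(v)$ of accuracy $\eta$ estimates $Hv$ for a unit vector $v$, using fresh calls. With product calls, it is the mean of $\lceil\sigma^2/\eta^2\rceil$ answers. With gradient calls, it is

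$$\Gamma(v)=\frac{\bar G(\bar z+rv)-\bar G(\bar z)}{r},\qquad r=\eta/L,$$

where each $\bar G$ is a mean of $\lceil4\sigma^2L^2/\eta^4\rceil$ stochastic gradients of $g$.

Probing a basis can leave an error of $\eta\sqrt d$. Removing it by averaging would take $d^2$ probes. Algorithm 1 instead finds a subspace of half the dimension that contains the large errors, and recurses on it. We write $P_S$ for the orthogonal projector onto $S$.

> **Algorithm 1: Recover$(S)$.**
> 1. Let $k=\dim S$. Let $B:S\to S$ map each vector $v$ of an orthonormal basis to $P_S\Gamma(v)$. If $k\le1$, return $B$.
> 2. Draw $\lfloor k/2\rfloor$ independent uniform unit vectors $v_i\in S$. Let $S'$ be the span of the residuals $P_S\Gamma(v_i)-Bv_i$.
> 3. With $P=P_S-P_{S'}$, return $PB+P_{S'}B^\top P+\text{Recover}(S')$.

> **Algorithm 2: QM-BLO.** Set $x=0$ and $\delta=c\epsilon$. Repeat at most $C\epsilon^{-2}$ times:
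> 1. Compute $\bar y$ within $\delta$ of $y^*(x)$, and set $\bar z=(x,\bar y)$.
> 2. Compute $\hat a$ within $\delta$ of $\nabla f(\bar z)$ and $\hat b$ within $\delta^2$ of $\nabla g(\bar z)$. Using Algorithm 1, compute a symmetric $\hat H$ within $\delta$ of $\nabla^2g(\bar z)$.
> 3. Define $\hat g(z)=\langle\hat b,z-\bar z\rangle+\frac12\langle\hat H(z-\bar z),z-\bar z\rangle$, then $\hat y(x')=\arg\min_y\hat g(x',y)+h(y)$, and $\hat F(x')=\langle\hat a,(x',\hat y(x'))-\bar z\rangle$.
> 4. Let $x^+$ minimize $\hat F$ over $\|x'-x\|\le\delta$. If $\hat F(x^+)\le\hat F(x)-\epsilon\delta/2$, set $x=x^+$. Otherwise return $x$.

Step 4 makes no oracle calls, but it is a global minimization and we do not bound its running time. We therefore also give a method built from gradient and proximal steps alone.

For $0\le\lambda\le1/(2L^2)$, let $y_\lambda(x)$ and $V_\lambda(x)$ be the minimizer and the minimum over $y$ of $g+\lambda f+h$. Following [4], put $F_\lambda=(V_\lambda-V_0)/\lambda$ for $\lambda>0$. Danskin's theorem gives

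$$\nabla F_\lambda(x)=\nabla_xf(x,y_\lambda)+\lambda^{-1}\big(\nabla_xg(x,y_\lambda)-\nabla_xg(x,y_0)\big).\tag{1}$$

Let $Z_n(x)$ be the plug-in estimate of (1), with batches of size $n$ in the two inner solves and in the final gradients. We apply the Bernoulli correction of [1] at $J$ levels:

$$\mathcal G(x)=Z_1(x)+\sum_{j=1}^J2^j\xi_j\big(Z_{2^j}(x)-Z_{2^{j-1}}(x)\big),\qquad \xi_j\sim\mathrm{Bernoulli}(2^{-j}).$$

All coins and runs are independent, and a difference is computed only if $\xi_j=1$. The outer loop is that of [14].

> **Algorithm 3: Memory-efficient variant.** Set $x=0$ and $D=\epsilon/(2M)$. In each of $K$ epochs, set $\Delta=0$ and repeat $M$ times:
> 1. Draw $s$ uniformly from $[0,1]$ and $w$ uniformly from the unit ball. Set $G=\mathcal G(x+s\Delta+\epsilon w/2)$.
> 2. Set $x=x+\Delta$. Then replace $\Delta$ by the projection of $\Delta-\gamma G$ onto the ball of radius $D$.
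>
> Return the starting point of a uniformly random epoch.

## 4 Convergence results

We first state the upper bounds and then the lower bounds. All proofs are in the Appendix.

**Theorem 1 (Convergence of QM-BLO).** Under Assumptions 1 and 2, with probability at least $3/4$, Algorithm 2 returns a point within $\epsilon$ of some $x^\circ$ with $\operatorname{dist}(0,\partial F(x^\circ))\le\epsilon$. In particular, its output is $\epsilon$-stationary. It uses either

1. $\tilde O(d\sigma^2\epsilon^{-6})$ gradient calls, or
2. $\tilde O(d\sigma^2\epsilon^{-4}+\sigma^2\epsilon^{-6})$ gradient and product calls.

**Theorem 2 (Constant memory).** Under Assumptions 1 and 2, Algorithm 3 with suitable parameters returns an $\epsilon$-stationary point with probability at least $3/4$. It stores $O(1)$ vectors. In expectation it uses $\tilde O(d_x\sigma^2\epsilon^{-8})$ gradient calls, proximal steps and vector operations.

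**Theorem 3 (Lower bound).** There are absolute constants $L_0,\epsilon_0,c,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $d\ge C\epsilon^{-2}\log(1/\epsilon)$ and $d_y=6\lfloor d/7\rfloor$. Let $h$ be the indicator of $\{y\ge0\}$, or let $h(y)=\|y\|_1$. Suppose that an algorithm makes at most

1. $c\,d\sigma^2\epsilon^{-6}/\log d$ gradient calls, or
2. $c\,d\sigma^2\epsilon^{-4}/\log d$ gradient and product calls.

Then on some problem satisfying Assumptions 1 and 2 with $L=L_0$, its output is $\epsilon$-stationary with probability at most $1/4$. In this problem $\nabla f$ is returned exactly and $\nabla F$ is $L_0$-Lipschitz.

Because $F$ is smooth on these instances, the bound also applies to the usual goal $\|\nabla F(x)\|\le\epsilon$.

**Corollary 1.** Let $L\ge L_0$, $\epsilon\le\epsilon_0$ and $d\ge C\epsilon^{-2}\log(1/\epsilon)$. The worst-case complexity of stochastic BLO in dimension $d$ is $\tilde\Theta(d\sigma^2\epsilon^{-6})$ with gradient calls, and $\tilde\Theta(d\sigma^2\epsilon^{-4})$ with gradient and product calls.

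The lower bound comes from a coupling $\langle u,x\rangle\langle s,y\rangle$ with hidden unit vectors $u,s$. At any point chosen without knowledge of these vectors, its gradient is smaller than its natural scale by a factor of about $\sqrt d$. Noise can therefore conceal it $d$ times longer. In our instances this coupling has no effect on $F$ if the constraint is removed. The constraint $y\ge0$, however, responds to the skewness of the entries of $s$, and turns the coupling into a full-size slope of $F$ along $u$.

The noise in Theorem 3 consists of rare large values, and for product calls it depends nonlinearly on $v$. The next result uses neither feature.

**Theorem 4 (Lower bound with benign noise).** There are absolute constants $L_0,\epsilon_0,C>0$ such that for every $N\ge1$ there are a dimension $d\le CN^3$, a regularizer $h$, and a family of problems satisfying Assumption 1 with $L=L_0$, for which the following hold.

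1. The loss $g$ is quadratic with $\nabla^2_{yy}g=I$, and $f$ is known.
2. Product calls are exact. Gradient calls have additive Gaussian noise of total variance $1$, whose law does not depend on the query.
3. Every algorithm making at most $N$ calls returns an $\epsilon_0$-stationary point with probability at most $1/4$ on some member of the family.

This oracle supports implicit differentiation, unrolling and UFO-BLO. It also supports variance reduction, since exact products give exact gradient differences.

## 5 Comparison to other methods for BLO

Table 1 compares the bounds. The hard instances satisfy the linear independence constraint qualification and have a bounded condition number. Hence no dimension-free bound of the form stated in [10] can hold under Assumptions 1 and 2 alone. Our lower bounds need noise in the inner gradient, so they do not address the exact-gradient question of [9].

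*Table 1: Calls needed for $\epsilon$-stationarity, for constant $\sigma$ and large $d$.*

| Inner problem | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| $h=0$ | noisy gradients | $\tilde O(\epsilon^{-6})$ [5, 6] | $\Omega(\epsilon^{-6})$ [7] |
| $h=0$ | noisy gradients and Hessians | $\tilde O(\epsilon^{-4})$ [3] | |
| linear inequalities | exact gradients | $\tilde O(d_x\epsilon^{-4})$ [9] | |
| convex $h$ (this paper) | noisy gradients | $\tilde O(d\epsilon^{-6})$ | $\tilde\Omega(d\epsilon^{-6})$ |
| convex $h$ (this paper) | noisy gradients and products | $\tilde O(d\epsilon^{-4})$ | $\tilde\Omega(d\epsilon^{-4})$ |
| convex $h$ (this paper) | Gaussian noise, exact products, $\epsilon=\epsilon_0$ | $\tilde O(d)$ | $\Omega(d^{1/3})$ |

## 6 Related work

**Constrained inner problems.** Finite-time analysis of BLO goes back to [2]. Besides [9, 10], work on constrained problems proves guarantees for a randomly perturbed objective [11] or for approximate KKT points [12]. These criteria differ from stationarity of $F$.

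**Unbiased gradient estimation.** Algorithm 3 combines known tools: the penalty function of [4], multilevel debiasing [15, 16], and online-to-nonconvex conversion [14]. Multilevel debiasing was applied to BLO in [17].

**Lower bounds.** Hidden orthonormal chains and Bernoulli-weighted oracles come from [18, 19]. Gu, Wu and Yang [7] split such a chain into an outer part and a small inner part, cut off at scale $\epsilon$ in $y$. Our construction has the same split. The factor $d$ comes from the new skewed coupling (Lemma 4) and from localizing each link of the chain (Lemma 5). A factor $d$ also appears in the upper bound of [20] for escaping saddle points. The proof of Theorem 4 adapts the soft-covering idea from information theory [21] to adaptive queries.

## 7 Conclusion

Inner constraints multiply the optimal first-order complexity of stochastic BLO by the dimension, up to logarithms. Noisy Hessian-vector products improve the dependence on $\epsilon$ but leave this factor in place. Two questions remain open. One is whether the rate $d\epsilon^{-6}$ can be attained in polynomial time. The other is the correct power of $d$, between $1/3$ and $1$, in the setting of Theorem 4.

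## References

1. V. Likhosherstov, X. Song, K. Choromanski, J. Davis, A. Weller. UFO-BLO: Unbiased first-order bilevel optimization. arXiv:2006.03631. Revised as arXiv:2106.02487, ICML 2021.
2. S. Ghadimi, M. Wang. Approximation methods for bilevel programming. 2018.
3. K. Ji, J. Yang, Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML 2021.
4. J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. arXiv:2301.10945.
5. J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.
6. L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR 2025.
7. Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
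8. L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
9. G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.
10. C. Phan, K. Wang. Bridging constraints and stochasticity. arXiv:2511.09845.
11. P. Khanduri et al. Linearly constrained bilevel optimization: A smoothed implicit gradient approach. ICML 2023.
12. Y. Shen, Y. He, W. Wang, Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006.
13. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.
14. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.
15. J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. WSC 2015.
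16. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.
17. Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS 2023.
18. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 2020.
19. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program. 2023.
20. C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning. arXiv:1902.04811.
21. T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory 1993.
22. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* 1983.
23. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 2012.
24. R. Vershynin. *High-Dimensional Probability.* 2018.

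## Appendix: Proofs

### A.1 Theorem 1

We need three lemmas. The first two are standard.

**Lemma 1 ([22]).** Suppose that an estimator in a normed space is within $r$ of its target with probability at least $3/4$. Then $O(\log(1/\beta))$ independent copies yield an estimate within $3r$ with probability at least $1-\beta$.

*Proof.* By Hoeffding's inequality, with probability at least $1-\beta$ more than half of the copies are within $r$ of the target. Return any copy that is within $2r$ of more than half of the copies. ∎

**Lemma 2.** Let $0\le\lambda\le1/(2L^2)$. Then $\|y_\lambda(x)-y^*(x)\|\le L^2\lambda$. Run proximal gradient descent on $g+\lambda f+h$ from $y=0$, with step $1/(2L)$ and batch size $n$. After $C\log((2+\|x\|)n/\sigma)$ steps, $\mathbb E\|y-y_\lambda(x)\|^2\le C\sigma^2/n$.

*Proof.* At $y_\lambda$, the $1/L$-strongly convex function $g(x,\cdot)+h$ has the subgradient $-\lambda\nabla_yf$. This gives the first claim, and hence $\|y_\lambda\|\le C(1+\|x\|)$.

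The exact gradient step is a contraction, the proximal map is nonexpansive, and the noise is centered. The mean squared errors therefore satisfy $e_{t+1}\le(1-c)e_t+C\sigma^2/n$, which gives the second claim. ∎

**Lemma 3.** Recover$(\mathbb R^d)$ uses at most $3d$ probes. Its output $\hat H$ satisfies $\mathbb E\|\hat H-H\|\le C\eta\log^{3/2}(2d)$.

*Proof.* Let $S$ have dimension $k$, and put $H_S=P_SHP_S$. Probes have two properties:

$$\mathbb E\|\Gamma(v)-Hv\|^2\le\eta^2\quad\text{for every unit }v,\tag{2}$$

$$\big\|k\,\mathbb E[P_S\Gamma(v)v^\top]-H_S\big\|\le\eta\quad\text{for a uniform unit }v\in S.\tag{3}$$

Both are immediate for product calls. For gradient calls, the bias is at most $Lr/2=\eta/2$ and the variance is at most $\eta^2/2$, which gives (2). By the divergence theorem, $k\,\mathbb E[P_S\Gamma(v)v^\top]$ is the mean of $P_S\nabla^2gP_S$ over the ball of radius $r$ around $\bar z$ in $\bar z+S$. This gives (3).

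Consider one level of the recursion, and put $E=H_S-B$. By (2), $\mathbb E\|E\|_F^2\le k\eta^2$. This settles the case $k\le1$.

Now let $k\ge2$ and $n=\lfloor k/2\rfloor$, and condition on $B$. Let $\rho=P_S\Gamma(v)-Bv$ be a fresh residual. Put $w=\rho/\|\rho\|$, with $w=0$ if $\rho=0$, and let $\Sigma=\mathbb E ww^\top$. For fixed unit vectors $a,b\in S$, (3) and Cauchy–Schwarz give

$$|a^\top Eb|\le\eta+k\,\big|\mathbb E\langle a,\rho\rangle\langle v,b\rangle\big|\le\eta+k\,(a^\top\Sigma a)^{1/2}\big(\mathbb E\|\rho\|^2\langle v,b\rangle^2\big)^{1/2}.$$

By (2), $\mathbb E[\|\rho\|^2\mid v]\le2\|Ev\|^2+2\eta^2$. We also have $\mathbb E\langle v,b\rangle^2=1/k$ and

$$\mathbb E\|Ev\|^2\langle v,b\rangle^2=\frac{\|E\|_F^2+2\|Eb\|^2}{k(k+2)}\le\frac{3\|E\|_F^2}{k^2}.$$

These bounds hold for all $a,b$. Taking $a$ in the range of $P$ yields

$$\|PE\|\le\eta+\big(k\|P\Sigma P\|\big)^{1/2}\big(6\|E\|_F^2/k+2\eta^2\big)^{1/2}.\tag{4}$$

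It remains to bound $\|P\Sigma P\|$. We use the matrix Chernoff bound [23]: if $X_1,\dots,X_n$ are independent $k\times k$ matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$, then $\sum X_i\succeq\frac n2I$ except with probability $ke^{-n/(8R)}$.

Let $w_i$ be the normalized residuals of step 2. For $t\in(0,1]$, apply this bound with $R=2/t$ to

$$X_i=(\Sigma+tI)^{-1/2}(w_iw_i^\top+tI)(\Sigma+tI)^{-1/2}.$$

Except with probability $ke^{-nt/16}$, we obtain $\frac1n\sum w_iw_i^\top+tI\succeq\frac12(\Sigma+tI)$. Since $Pw_i=0$, this implies $\|P\Sigma P\|\le t$. Always $\|\Sigma\|\le1$, so integrating the tail gives $\mathbb E[\|P\Sigma P\|\mid B]\le16(1+\log k)/n$. By (4) and Jensen's inequality, $\mathbb E\|PE\|\le C\eta\sqrt{\log(2k)}$.

By symmetry, $H_S=PH_S+P_{S'}(PH_S)^\top+H_{S'}$. So this level adds at most $2\|PE\|$ to the error. There are at most $1+\log_2d$ levels, and they use at most $\frac32(d+d/2+\cdots)\le3d$ probes. ∎

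*Proof of Theorem 1.* Use Lemma 2 for $\bar y$ and averaging for $\hat a,\hat b$. For $\hat H$, use Lemma 3 with $\eta=c\delta/\log^{3/2}(2d)$ and symmetrize the result. By Markov's inequality and Lemma 1, at logarithmic extra cost, all accuracy requirements hold in all iterations with probability at least $3/4$.

One iteration then costs $\tilde O(d\sigma^2\delta^{-4})$ gradient calls, or $\tilde O(d\sigma^2\delta^{-2}+\sigma^2\delta^{-4})$ calls of both kinds. This gives the stated complexities. We now prove correctness on the event that all requirements hold.

For $\delta\le1/(2L)$, the model $\hat g$ is $1/(2L)$-strongly convex in $y$. Let $\|x'-x\|\le\delta$ and $z'=(x',y^*(x'))$. Then $\|z'-\bar z\|\le C\delta$, so Taylor's theorem gives $\|\nabla\hat g(z')-\nabla g(z')\|\le C\delta^2$. Thus $\hat g(x',\cdot)+h$ has a subgradient of norm at most $C\delta^2$ at $y^*(x')$. Strong convexity gives $\|\hat y(x')-y^*(x')\|\le C\delta^2$. Expanding $f$ at $\bar z$, we get

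$$|F(x')-f(\bar z)-\hat F(x')|\le C_1\delta^2$$

for some $C_1\ge L$. Set $\delta=\epsilon/(16C_1)$, so that this error is at most $\epsilon\delta/16$.

Each move lowers $F$ by at least $3\epsilon\delta/8$. The algorithm therefore stops within $C\epsilon^{-2}$ iterations, and $\|x\|\le C/\epsilon$ throughout.

When it stops, $F(x')>F(x)-\epsilon\delta$ on the whole ball. Hence a minimizer $x^\circ$ of $F+\epsilon\|\cdot-x\|$ over the ball lies in its interior. The Clarke sum rule gives $\operatorname{dist}(0,\partial F(x^\circ))\le\epsilon$. ∎

### A.2 Theorem 2

*Proof.* The definition of $V_\lambda$ gives $f(x,y_\lambda)\le F_\lambda(x)\le F(x)$. By Lemma 2 and (1), $|F-F_\lambda|\le L^3\lambda$ and $\|\nabla F_\lambda\|\le C$.

Let $\Phi$ and $\Phi_\lambda$ be the means of $F$ and $F_\lambda$ over balls of radius $\epsilon/2$. Then $\nabla\Phi(x)\in\partial_{\epsilon/2}F(x)$. For a uniform unit vector $v$,

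$$\nabla(\Phi-\Phi_\lambda)(x)=\frac{2d_x}{\epsilon}\,\mathbb E\big[(F-F_\lambda)(x+\epsilon v/2)\,v\big].$$

Since $\mathbb E|\langle v,a\rangle|\le d_x^{-1/2}$ for unit $a$, this vector has norm at most $2\sqrt{d_x}L^3\lambda/\epsilon$. Set $\beta=\epsilon/24$ and $\lambda=\beta\epsilon/(4L^3\sqrt{d_x})$, so that the norm is at most $\beta/2$.

Lemma 2 gives $\mathbb E\|Z_n-\nabla F_\lambda\|^2\le V/n$, where $V=C\sigma^2/\lambda^2\ge1$. Take $J=\lceil\log_2(4V/\beta^2)\rceil$. Then $\mathbb E\mathcal G=\mathbb EZ_{2^J}$ is within $\beta/2$ of $\nabla F_\lambda$. Each level contributes variance at most $6V$ and expected cost $\tilde O(1)$. Hence $\mathbb E\|\mathcal G\|^2\le W:=CVJ$.

Consider one epoch. Let $G_t$ and $\Delta_t$ be the vectors used at step $t$, and put $p_t=x_{t-1}+s_t\Delta_t$. The conditional mean of $G_t$ is within $\beta$ of $\nabla\Phi(p_t)$. Therefore

$$\mathbb E[\Phi(x_t)-\Phi(x_{t-1})]=\mathbb E\langle\nabla\Phi(p_t),\Delta_t\rangle\le\mathbb E\langle G_t,\Delta_t\rangle+\beta D,$$

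and $\mathbb E\|\sum_t(G_t-\nabla\Phi(p_t))\|\le\sqrt{WM}+\beta M$. For all $\|u\|\le D$, projected gradient steps satisfy

$$\sum_t\langle G_t,\Delta_t-u\rangle\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_t\|G_t\|^2.$$

Take $\gamma=D/\sqrt{WM}$, and take $u$ of length $D$ opposite to $\sum_tG_t$. Since $DM=\epsilon/2$, combining these bounds gives

$$\mathbb E\Big\|\frac1M\sum_t\nabla\Phi(p_t)\Big\|\le\frac2\epsilon\,\mathbb E[\Phi(x_0)-\Phi(x_M)]+2\sqrt{W/M}+2\beta.$$

The average on the left lies in $\partial_\epsilon F(x_0)$. The first term on the right telescopes over epochs, and $\Phi(0)-\inf\Phi\le C$. With $M=\lceil W/\beta^2\rceil$ and $K=\lceil C\epsilon^{-2}\rceil$, the output $\hat x$ satisfies $\mathbb E\operatorname{dist}(0,\partial_\epsilon F(\hat x))\le\epsilon/4$. Markov's inequality gives the success probability.

The expected cost is $\tilde O(KM)=\tilde O(d_x\sigma^2\epsilon^{-8})$. All sums can be accumulated in place, so $O(1)$ vectors suffice. ∎

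### A.3 Theorem 3

All constants in this subsection are absolute. Put $n=\lfloor d/7\rfloor$, so that $d_y=6n$ and $d_x\ge n$.

Write $\mathbf 1=(1,1,1)$. Let $Q$ be block diagonal with $2n$ blocks $I_3+\mathbf 1\mathbf 1^\top$, so that $I\preceq Q\preceq4I$. Define

$$\mathsf S(w)=\arg\min_{y\ge0}\ \tfrac12y^\top Qy-\langle w,y\rangle,\qquad e=\frac{6\sqrt3}{\sqrt n}(\mathbf 1,-\mathbf 1,\dots,\mathbf 1,-\mathbf 1).$$

Then $\|e\|=18\sqrt2$. Let $\mathcal S$ be the set of unit vectors $(w_1,-w_1,\dots,w_n,-w_n)/\sqrt{12n}$ in which each $w_j$ is a permutation of $(2,-1,-1)$.

**Lemma 4.** For all $s\in\mathcal S$ and $t\in\mathbb R$, we have $\langle e,\mathsf S(ts)\rangle=t$ and $\|\mathsf S(ts)\|\le|t|$. For uniform $s\in\mathcal S$ and fixed $y$,

$$\mathbb P\big(|\langle s,y\rangle|>\alpha\|y\|\big)\le2e^{-n\alpha^2/2}.$$

*Proof.* The map $\mathsf S$ acts blockwise and is positively homogeneous. On one block, the input $(2,-1,-1)$ gives $y=(1,0,0)$, with multiplier $Qy-w=(0,2,2)$. The input $(-2,1,1)$ gives $y=(0,\frac13,\frac13)$, with multiplier $(\frac83,0,0)$. The coordinate sums of these solutions are $1$ and $\frac23$. So, for either sign of $t$,

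$$\langle e,\mathsf S(ts)\rangle=\frac{6\sqrt3}{\sqrt n}\cdot n\cdot\frac{t/3}{\sqrt{12n}}=t.$$

The norm bound follows from the same formulas.

Finally, $\langle s,y\rangle$ is a sum of $n$ independent centered terms. The $j$th is bounded by $\|y^{(j)}\|/\sqrt n$, where $y^{(j)}$ collects the corresponding six coordinates. Hoeffding's inequality gives the tail bound. ∎

We next build the chain. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi(t)=t^2\omega(t^2)$. Fix a smooth function $b$ that is constant on $(-\infty,-2]$, nondecreasing on $(-\infty,3]$, equal to $4t$ on $[-1,3]$, and zero on $[4,\infty)$.

Given orthonormal $u_1,\dots,u_T\in\mathbb R^{d_x}$, write $t_j=\langle u_j,X\rangle$. Let $X_\perp$ be the part of $X$ orthogonal to all $u_j$. For $K,R\ge1$, define

$$\rho(X)=\|X\|^2-\sum_{j\le T}\big(t_j^2-\chi(t_j)\big)=\|X_\perp\|^2+\sum_{j\le T}\chi(t_j),$$

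$$a_i(X)=b(t_i)\;\omega\Big(\sum_{j<i}2\omega(t_j-4)\Big)\;\omega\Big(\frac{\rho(X)}{K^2}\Big)\;\omega\Big(\frac{\|X\|^2}{R^2}\Big),\qquad a=\sum_{i\le T}a_i.$$

The support of $a_i$ lies in $\{t_i\le4,\ t_j\ge5\text{ for all }j<i\}$. These closed sets are disjoint.

Each of the three cutoffs has the form $\omega(p(X))$, where $p\ge0$ has second and third derivatives of norm at most $C$. Nonnegativity implies $\|\nabla p\|^2\le2p\sup\|\nabla^2p\|$, so $\nabla p$ is bounded wherever $p\le2$. Hence $a_i$, $a$ and their derivatives up to order three are bounded by an absolute constant $B\ge1$, independent of $K,R,T$.

Set $K=B+1$. Fix a smooth nondecreasing $\psi$ that is zero on $(-\infty,2]$, constant on $[7,\infty)$, and satisfies $\psi'\ge B+7$ on $[3,6]$. Let $\mathrm{Hub}_R(X)$ equal $\frac12\|X\|^2$ for $\|X\|\le R$, and $R\|X\|-\frac12R^2$ otherwise. Put

$$F_0(X)=\mathrm{Hub}_R(X)-\omega\big(\|X\|^2/R^2\big)\sum_{j\le T}\psi(t_j).$$

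**Lemma 5.** Let $R=C_2\sqrt T$, with $C_2$ large enough. Then $F_0(0)=0$, $F_0\ge-CT$, $\|\nabla F_0\|\le C\sqrt T$, and $\nabla F_0$ is $C$-Lipschitz. Moreover, $\|\nabla(F_0-a)(X)\|\ge1$ whenever $\|X\|\ge R$ or $t_T<6$.

*Proof.* The sum $\sum\psi(t_j)$ has value, gradient and Hessian bounded by $CT$, $C\sqrt T$ and $C$. The cutoff has gradient and Hessian bounded by $C/R$ and $C/R^2$. So for every $C_2\ge1$ their product has a bounded Hessian and a gradient of norm at most $C'\sqrt T$, with $C'$ independent of $C_2$. This proves the first assertions. Taking $C_2=C'+B+1$ also settles the case $\|X\|\ge R$.

Now let $\|X\|<R$ and $t_T<6$. Here $\nabla F_0=X_\perp+\sum_j(t_j-\psi'(t_j))u_j$. Since $\psi'$ vanishes on the support of $\chi$, we have $\|\nabla F_0\|^2\ge\rho$. If $\rho\ge K^2$, then $\|\nabla(F_0-a)\|\ge K-B=1$.

Otherwise, let $i$ be the first index with $t_i<6$, and consider the derivative of $F_0-a$ along $u_i$.

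- If $t_i\ge3$, it is at most $6-(B+7)+B=-1$.
- If $t_i<3$, then $a=b(t_i)$ near $X$, so it is at most $t_i-b'(t_i)$. For $t_i\le-1$ this is at most $-1$ because $b'\ge0$. For $-1\le t_i<3$ it is at most $-1$ because $b'=4$. ∎

*Proof of Theorem 3.*

**The instance.** Let $C_0$ be an absolute bound on the Lipschitz constant of $\nabla(F_0-a)$. Set $\tau=(C_0+2)\epsilon$ and $T=\lfloor\tau^{-2}\rfloor$. Draw $u_1,\dots,u_T$ as a uniform orthonormal frame. Independently, draw $s_1,\dots,s_T$ independently and uniformly from $\mathcal S$. With $X=x/\tau$ and $Y=y/\tau$, define

$$\Psi(X,Y)=\omega(\|Y\|^2)\sum_{i\le T}a_i(X)\langle s_i,Y\rangle,$$

$$f(x,y)=\tau^2F_0(X)-\langle e,y\rangle,\qquad g(x,y)=\tfrac12y^\top Qy-\tau^3\Psi(X,Y).$$

The derivatives of $\Psi$ up to order three are bounded. So for small $\epsilon$, the loss $g$ is $\frac12$-strongly convex in $y$ and has a $C$-Lipschitz gradient and Hessian.

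At each $X$ at most one $a_i$ is nonzero. For that $i$ (or any $i$ if all vanish) and for $\|y\|<\tau$, we have $g=\frac12y^\top Qy-\tau^2a(X)\langle s_i,y\rangle$. The point $\mathsf S(\tau^2a(X)s_i)$ has norm at most $B\tau^2<\tau$. It is therefore a local minimizer of $g(x,\cdot)$ on $\{y\ge0\}$, and by convexity it equals $y^*(x)$. Lemma 4 gives

$$F(x)=\tau^2(F_0-a)(x/\tau).\tag{5}$$

By Lemma 5, Assumption 1 holds with an absolute constant. Also $\nabla F$ is $C_0$-Lipschitz, so a point with $\|\nabla F\|\ge\tau$ is not $\epsilon$-stationary.

For $h=\|\cdot\|_1$, subtract $\sum_jy_j$ from $g$. This replaces the constraint by the penalty $2\sum_j\max(-y_j,0)$. After scaling, the multipliers found in Lemma 4 lie in $[0,2]$. So $y^*$ is unchanged, and the rest of the proof is the same.

**The oracle.** Put $\alpha^2=C_3\log(d/\epsilon)/n$ and $\vartheta=C_4\alpha$, where the constants are chosen below. The assumption on $d$ ensures $n\ge2T$ and $2\alpha R\le1$.

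The exact gradient of $g$ is $(0,Qy)-\tau^2D$ with $D=\nabla\Psi(X,Y)$. The exact product with $v=(v_x,v_y)$ is $(0,Qv_y)-\tau D$ with $D=\nabla^2\Psi(X,Y)v$. At each call the oracle draws $\xi\sim\mathrm{Bernoulli}(q)$. If $\|D\|\le\vartheta$, it replaces $D$ by $\xi D/q$. Otherwise it answers exactly. It always returns $\nabla f$ exactly.

Take $q=\tau^4\vartheta^2/\sigma^2$ in case 1 and $q=\tau^2\vartheta^2/\sigma^2$ in case 2. For small $\epsilon$ we have $q\le1$, and Assumption 2 holds. Since $\log(d/\epsilon)\le2\log d$, it suffices to rule out algorithms that make $N\le T/(8q)$ calls.

**A simulation.** Let $I_k$ be the instance in which all sums above stop at index $k$, with $R$ unchanged. It depends only on $(u_j,s_j)_{j\le k}$, and $I_T$ is the true instance. Put $k_m=\min(T,\xi_1+\dots+\xi_m)$. In the simulation, call $m$ is answered by the oracle of $I_{k_m}$, using the coin $\xi_m$. We regard the output as query $N+1$.

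Consider query $m$, and put $k=k_{m-1}$. Let $P_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. Call the query *good* if, for all $j>k$,

$$|\langle u_j,X\rangle|\le\alpha\|P_kX\|,\quad|\langle s_j,Y\rangle|\le\alpha\|Y\|,\quad|\langle u_j,v_x\rangle|\le\alpha,\quad|\langle s_j,v_y\rangle|\le\alpha.$$

Arguments that a query does not have are set to zero.

Condition on the coins and on the seed of the algorithm. The simulated query then depends only on the first $k$ pairs. Given those pairs, each later $u_j$ is uniform on the unit sphere of a space of dimension at least $n/2$, and each later $s_j$ is uniform in $\mathcal S$. By concentration on the sphere and Lemma 4, each inequality fails with probability at most $2e^{-n\alpha^2/4}$.

We have $T\le\epsilon^{-2}$ and $N\le d\epsilon^{-6}$. For large $C_3$, a union bound shows that all simulated queries are good with probability at least $7/8$.

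**Good queries receive their true answers.** This is clear if $k=T$. It is also clear if $\|X\|^2>2R^2$, since all the instances agree there.

In the remaining case, $|t_j|<1$ for all $j>k$. So near the query, $\psi(t_j)=0$ and $\chi(t_j)=t_j^2$ for $j>k$, and $a_j=0$ for $j\ge k+2$. Thus $I_{k+1}$ and $I_T$ agree near the query, which settles the case $\xi_m=1$.

Let $\xi_m=0$. Near the query, $I_k$ differs from $I_T$ only by the term $i=k+1$ of $\Psi$. We may assume that the query lies in the support of this term. Then all other terms vanish nearby, so the simulated oracle uses $D=0$. Moreover,

$$\|Y\|^2\le2,\qquad\|P_kX\|^2\le\rho(X)\le2K^2.$$

Near the query, the true function is

$$\Psi=4\langle u_{k+1},X\rangle\langle s_{k+1},Y\rangle\,W(X,Y),$$

where $W$ is a product of cutoffs with bounded derivatives. By the product rule, every term of $\nabla\Psi$ and of $\nabla^2\Psi\,v$ contains at least one of the four inner products in the definition of a good query. Each of these is $O(\alpha)$, and all other factors are bounded. So $\|D\|\le C_4\alpha=\vartheta$ for a suitable $C_4$. The true oracle therefore also replaces $D$ by zero.

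**Conclusion.** Markov's inequality gives $\mathbb P(k_N=T)\le Nq/T\le1/8$. So with probability at least $3/4$, all simulated queries are good and $k_N<T$. On this event the true and simulated runs coincide, by induction on $m$.

The output then has $\|X\|\ge R$ or $|t_T|<1$. Lemma 5 and (5) give $\|\nabla F\|\ge\tau$, so the output is not $\epsilon$-stationary. Averaging over the hidden vectors yields one fixed instance with this failure probability. ∎

### A.4 Theorem 4

We first show that any 1-Lipschitz function is a coordinate of a proximal map.

**Lemma 6.** For every 1-Lipschitz function $\varphi$ on a Euclidean space, there is a closed proper convex $h$ with $\operatorname{prox}_h(2q,0)=(q,\varphi(q))$ for all $q$.

*Proof.* Define

$$h(q,t)=\sup_p\Big[\langle p,q\rangle-\varphi(p)t-\tfrac12\|p\|^2+\tfrac12\varphi(p)^2\Big].$$

At $t=\varphi(q)$, the bracket equals

$$\tfrac12\|q\|^2-\tfrac12\varphi(q)^2-\tfrac12\|p-q\|^2+\tfrac12\big(\varphi(p)-\varphi(q)\big)^2.$$

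This is largest at $p=q$. Hence $(q,-\varphi(q))\in\partial h(q,\varphi(q))$, which is the claim. ∎

*Proof of Theorem 4.* Let $K$ be a large absolute integer, chosen last. Set

$$k=KN^2,\qquad n=K^2N^3,\qquad m=20000k,\qquad M=\lceil e^{500k}\rceil,\qquad\vartheta=C_5\sqrt{k/n}.$$

The constants $C$ and $C_5$ do not depend on $K$.

**The regularizer.** Let $\pi=\mathcal N(0,I_n/n)\otimes\mathcal N(0,I_m/m)$. Draw $M$ independent codewords $c_i=(s_i,\beta_i)$ from $\pi$. With positive probability both of the following hold, and we fix such a code.

- **(a)** For all $i\ne j$, we have $\frac12\le\|s_i\|\le2$, $|\langle s_i,s_j\rangle|\le C\sqrt{k/n}$, $\|\beta_i\|\le2$ and $\|\beta_i-\beta_j\|\ge1$.
- **(b)** For every polynomial $p$ of degree at most two, the fraction of codewords with $p(c_i)>0$ is within $C(n+m)/\sqrt M$ of $\pi(p>0)$.

Property (a) follows from Gaussian tail bounds and a union bound. For example, $\mathbb P(\|\beta_i-\beta_j\|<1)\le e^{-m/16}$. Property (b) follows from the VC inequality [24], which bounds the expected uniform deviation over a class of VC dimension $\nu$ by $C\sqrt{\nu/M}$. Here $\nu\le(n+m+1)^2$.

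Let $Z_i=\{w\in\mathbb R^n:|\langle s_j,w\rangle|\le\vartheta\text{ for all }j\ne i\}$. For $w\in Z_i$, define $\varphi(w,\vartheta\beta_i)=\langle s_i,w\rangle/5$. If $w\in Z_i$ and $w'\in Z_j$ with $i\ne j$, then

$$|\langle s_i,w\rangle|+|\langle s_j,w'\rangle|\le2\vartheta+4\|w-w'\|\le2\|\vartheta\beta_i-\vartheta\beta_j\|+4\|w-w'\|.$$

Together with $\|s_i\|\le2$, this shows that $\varphi$ is 1-Lipschitz on its domain. Extend it to a 1-Lipschitz function on $\mathbb R^{n+m}$ by McShane's theorem, and take $h$ from Lemma 6.

**The instance.** Draw a uniform codeword $c=(s,\beta)=c_i$ and a uniform unit vector $u\in\mathbb R^k$. Draw a matrix $G\in\mathbb R^{n\times k}$ and a vector $s'\in\mathbb R^n$ with $\mathcal N(0,1/n)$ entries. All these draws are independent. For $x\in\mathbb R^k$ and $y=(y_1,y_2,t)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, define

$$A=G(I-uu^\top)+\tfrac1{\sqrt2}(s+s')u^\top,$$

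$$g=\tfrac12\|y\|^2-2\langle y_1,Ax\rangle-2\vartheta\langle y_2,\beta\rangle,\qquad f=\mathrm{Hub}_7(x)-t.$$

Gradient calls add $\mathcal N(0,I_m/m)$ noise to the $y_2$ block. The dimension is $O(N^3)$, and Lemma 6 gives $F(x)=\mathrm{Hub}_7(x)-\varphi(Ax,\vartheta\beta)$.

Let $\mathcal E$ be the event that

$$\|A\|\le5,\qquad\|A^\top s_j\|\le\vartheta/7\ \text{ for all }j\ne i,\qquad\Big\|A^\top s-\tfrac1{\sqrt2}\|s\|^2u\Big\|\le\vartheta/7.$$

For large $C_5$ and $K$, property (a) and Gaussian tail bounds give $\mathbb P(\mathcal E)\ge0.99$. Our family consists of the instances in $\mathcal E$. They satisfy Assumption 1 with an absolute constant.

On $\mathcal E$, we have $Ax\in Z_i$ whenever $\|x\|\le7$. On that ball, $F(x)=\frac12\|x\|^2-\langle x^*,x\rangle$, where $x^*=A^\top s/5$ satisfies $\langle x^*,u\rangle\ge0.03$. The second term of $F$ is 5-Lipschitz everywhere. So for $\epsilon_0=0.005$, every $\epsilon_0$-stationary point $\hat x$ has $\|\hat x\|\le6$ and $\|\hat x-x^*\|\le0.01$. In particular,

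$$\|\hat x\|\le6\quad\text{and}\quad\langle\hat x,u\rangle\ge0.02.\tag{6}$$

**A null experiment.** Fix an algorithm, which may depend on the code. Let $\mathcal H$ be its transcript, including its seed. Let $\mathbb P_1$ be the law of $(u,\mathcal H)$ in the experiment above, without conditioning on $\mathcal E$. Let $\mathbb P_0$ be the corresponding law when $c$ is instead drawn afresh from $\pi$.

In the null experiment, $A$ has independent $\mathcal N(0,1/n)$ entries for every value of $u$. Hence $\mathcal H$ is independent of $u$. By Chebyshev's inequality, (6) has $\mathbb P_0$-probability at most $C/k\le0.01$.

We show that $\mathbb P_0$ and $\mathbb P_1$ are close. Each call makes linear measurements of $A$ and of a noisy copy of $2\vartheta\beta$. It involves at most one product with $A$ and one with $A^\top$. Given $(u,c)$, the measured objects are jointly Gaussian. Their mean is linear in $c$, and their covariance is nonsingular and independent of $c$.

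Adaptive choice of the measurements does not change the likelihood. So in the null experiment, the posterior of $c$ given $(u,\mathcal H)$ is the Gaussian obtained by treating the measurements as fixed. Let $\ell(c)$ be its density with respect to $\pi$. Then $\log\ell$ is a polynomial of degree at most two, $\int\ell\,d\pi=1$, and

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1M\sum_{j=1}^M\ell(c_j).\tag{7}$$

**The information in a transcript.** Let $V\subset\mathbb R^k$ and $W\subset\mathbb R^n$ be spanned by the vectors multiplied by $A$ and by $A^\top$, respectively. Both have dimension at most $N$. Work in an orthonormal basis of $\mathbb R^n$ adapted to $W$.

- The rows of $A$ indexed by $W$ are fully observed. This halves the variance of the corresponding coordinates of $s$.
- The other rows are observed only on $V$. This multiplies the corresponding variances by $1-\|P_Vu\|^2/2$.
- The variance of each coordinate of $\beta$ is divided by at most $1+4N\vartheta^2$.

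Since $u$ is independent of $V$, we have $\mathbb E\|P_Vu\|^2\le N/k$. In the null experiment, $\mathbb E\log\ell(c)$ equals the expected decrease in entropy from prior to posterior. Using $-\log(1-t/2)\le t$ on $[0,1]$, we obtain

$$\mathbb E\log\ell(c)\le\frac N2+\frac{nN}{2k}+2mN\vartheta^2\le k.$$

The last inequality holds for large $K$, because $nN/k=k$ and $N\vartheta^2=C_5^2/K$.

The negative part of $\log\ell(c)$ has mean at most $1$, since $t\log(1/t)\le1$. Put $\Lambda=e^{200k}$. Markov's inequality shows that $\ell(c)>\Lambda$ has probability at most $0.01$ in the null experiment.

**Conclusion.** Apply (b) to the sets $\{\ell>t\}$ and integrate over $0<t<\Lambda$. For every $(u,\mathcal H)$,

$$\frac1M\sum_j\ell(c_j)\ge\int\min(\ell,\Lambda)\,d\pi-\frac{C\Lambda(n+m)}{\sqrt M}\ge1-\int_{\{\ell>\Lambda\}}\ell\,d\pi-0.01.$$

The second inequality uses $n\le k^2$ and $\Lambda/\sqrt M\le e^{-50k}$. The last integral has $\mathbb P_0$-mean at most $0.01$. By (7), the total variation distance between the two laws is

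$$\mathbb E_0\Big(1-\frac{d\mathbb P_1}{d\mathbb P_0}\Big)_+\le0.02.$$

Thus (6) has $\mathbb P_1$-probability at most $0.03$. Conditionally on $\mathcal E$, the algorithm succeeds with probability at most $0.03/0.99<1/4$. The same bound therefore holds on some member of the family. ∎
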